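# Inertia Cannot Improve the Order of the Q-Linear Rate for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Abstract—**In this paper, we determine how much inertia can improve Q-linear convergence. We consider deterministic methods for unconstrained problems in $R^m$, $m\ge2$, which choose a point $\omega_n$ from the whole history, inspect the operator $F$ within distance $\lambda\|F(\omega_n)\|$ of it, and take a step of size at most $\lambda$. For $\gamma$-strongly monotone, $L$-Lipschitz operators and $0\le\lambda\le1/\gamma$, the best worst-case Euclidean Q-factor satisfies $1-Q^2\asymp\max\{\gamma^2/L^2,\lambda\gamma\}$. Methods without memory attain this order. The same holds for strongly pseudomonotone operators when $\lambda\le1/(2L)$. We also show that a deterministic method which evaluates $F$ only at its iterates cannot be both convergent and eventually Fejér monotone on all monotone Lipschitz problems, and cannot attain the accelerated rate Q-linearly on all smooth strongly convex problems. Finally, a planar example shows that the inertial extragradient algorithm of Guo and Zhao can have an infinite Q-factor for every positive inertial parameter.**

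Index Terms—**Variational inequality problem, Extragradient method, Inertial-type algorithm, Q-linear convergence, Lower bound.**

## I. Introduction

Let $C\subset R^m$ be nonempty, closed and convex, and let $F:R^m\to R^m$. The variational inequality problem $VIP(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

A sequence converges Q-linearly to $x^*$ if, from some index on, every step multiplies $\|x_n-x^*\|$ by at most a fixed $\sigma<1$. It converges R-linearly if $\|x_n-x^*\|=O(\sigma^n)$ for some $\sigma<1$.

Suppose that $C=R^m$ and that $F$ is $\gamma$-strongly monotone and $L$-Lipschitz. The classical methods without memory are then Q-linear. The gradient method has $\sigma^2=1-\gamma^2/L^2$ [1]. The extragradient method [2], [3] with step size $\lambda\le1/(2L)$ and the proximal point method [4] with step size $\lambda\le1/\gamma$ have $1-\sigma^2$ of order $\lambda\gamma$.

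Since Polyak [5], earlier iterates have been used to speed up such methods, and this does improve R-linear rates. With one evaluation of $F$ per step, Popov's method [6] has R-linear factor $1-c\gamma/L$ for an absolute constant $c>0$ [7], [8]. When $F$ is a gradient, Nesterov's method has R-linear factor $1-c\sqrt{\gamma/L}$ [9]. Guo and Zhao [10] added inertia to the self-adaptive method of Hai [11] as follows.

**Algorithm 1**

**Initialization** Take $x_0,x_1\in C$, $\rho,\delta\in(0,1)$ and $\lambda_1,a>0$.

**Step 1** Put $\omega_n=x_n+a_n(x_n-x_{n-1})$, where $a_n=\min\{a,\,n^{-2}\|x_n-x_{n-1}\|^{-2}\}$ and $1/0=\infty$.

**Step 2** Put $y_n=P_C(\omega_n-\lambda_nF(\omega_n))$ and $x_{n+1}=P_C(\omega_n-\lambda_nF(y_n))$.

**Step 3** Stop if $y_n=\omega_n$. Put $\lambda_{n+1}=\lambda_n$ if $\lambda_n\|F(\omega_n)-F(y_n)\|\le\rho\|\omega_n-y_n\|$, and $\lambda_{n+1}=\delta\lambda_n$ otherwise.

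Theorem 3.2 of [10] asserts that this algorithm is Q-linear when $F$ is strongly pseudomonotone and $\lambda_1<1/L$. This raises the question of which Q-linear rates an inertial method can have. We answer it up to absolute constants, for deterministic methods on unconstrained problems with $m\ge2$. Even if Step 1 is replaced by an arbitrary rule with unlimited memory, the orders of the three classical rates above cannot be improved (Theorem 3.1 and Corollary 3.1). For methods that evaluate $F$ only at their iterates, we obtain related obstructions for monotone operators and for gradients (Theorems 3.2 and 3.3). We also show that the assertion of [10] fails for every $a>0$ (Theorem 4.1).

The earlier lower bounds known to us concern the error after $n$ steps, and thus R-linear rates. Oracle bounds of order $1-O(\gamma/L)$ for saddle point problems [12] and $1-O(\sqrt{\gamma/L})$ for minimization [13], [14] use a dimension that grows with $n$. Bounds in fixed dimension are known for stationary linear iterations [15], [16], and exact asymptotic rates are known for individual methods [17]. The closest result is that of Guille-Escuret et al. [18]. They prove that the factor $\sqrt{1-\gamma^2/L^2}$ is optimal for fewer than $m$ steps, on a class of functions whose gradient inequalities are imposed only relative to the solution. On the strongly monotone class, Popov's method rules out an R-linear bound of that order, so a different argument is needed. Our bounds hold in the plane, for nonstationary methods with memory, and after any finite number of steps has been discarded.

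We use a resisting oracle [13] and, as in [18], place the solution to the side opposite the next iterate. The main difficulty is that monotone Lipschitz data need not extend with the same constants [19]. Following Minty [20], we reduce the extension to Kirszbraun's theorem, but only after subtracting a suitable rotation.

Section II collects definitions and extension theorems. Section III proves the lower bounds, and Section IV gives the example for Algorithm 1.

## II. Preliminaries

Norms are Euclidean, $P_C$ is the projection onto $C$, and $B(c,R)$ is a closed ball.

*Definition 2.1:* Let $0\le\gamma\le L$.

(1) $\mathcal M(\gamma,L)$ is the class of $L$-Lipschitz operators $F:R^m\to R^m$ that have exactly one zero $x^*$ and satisfy
$$\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2,\quad\forall x,y.$$
The condition on the zero is automatic if $\gamma>0$.

(2) $\mathcal P(\gamma,L)$ is the class of differentiable functions $f$ with $F=\nabla f\in\mathcal M(\gamma,L)$.

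(3) For $\gamma>0$, $F$ is $\gamma$-strongly pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge\gamma\|x-y\|^2$. Every member of $\mathcal M(\gamma,L)$ has this property.

*Definition 2.2:* (cf. [21]) The Q-factor of $\{x_n\}$ at $x^*$ is
$$Q=\inf\{\sigma\ge0:\ \|x_{n+1}-x^*\|\le\sigma\|x_n-x^*\|\text{ for all large }n\},$$
with $\inf\emptyset=\infty$. If $x_n\not\to x^*$, then $Q\ge1$.

*Lemma 2.1:* [22] A Lipschitz map from a subset of $R^m$ to $R^m$ extends to $R^m$ with the same Lipschitz constant.

*Lemma 2.2:* [23, Theorem 2.4] Let $E\subset R^m$, $g:E\to R$, $G:E\to R^m$ and $M>0$. Suppose that for all $x,y\in E$,
$$\Delta(x,y):=g(x)-g(y)-\langle G(y),x-y\rangle-\frac{\|G(x)-G(y)\|^2}{2M}\ge0.$$
Then $g$ extends to a convex function on $R^m$ whose gradient is $M$-Lipschitz and equals $G$ on $E$.

*Lemma 2.3:* Let $F,\Phi\in\mathcal M(\gamma,L)$ agree on the boundary of a ball $B$, and let $\Phi(x)=x-z$ near an interior point $z$ of $B$. Then the operator equal to $\Phi$ on $B$ and to $F$ elsewhere belongs to $\mathcal M(\gamma,L)$. The same holds in $\mathcal P(\gamma,L)$ if the function values also agree on the boundary.

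*Proof:* Cut a segment where it crosses the boundary and add the inequalities for its pieces. This gives the Lipschitz and monotonicity bounds. A second zero $z'$ would violate monotonicity between $z'$ and $z+t(z'-z)$ for small $t>0$. ■

## III. Main results

We use the following conditions. The first is assumed throughout this section.

*Condition 1:* $C=R^m$, so that the solutions of (1) are the zeros of $F$.

*Condition 2:* $m\ge2$.

A *method of reach* $\lambda\ge0$ is any deterministic procedure of the following form. It may know $\gamma$ and $L$, and its memory and computing power are unlimited.

**Algorithm 2**

**Step 1** Choose $\omega_n\in R^m$ as any function of the earlier observations.

**Step 2** Observe $F$ on the whole ball $K_n=B(\omega_n,\lambda\|F(\omega_n)\|)$.

**Step 3** Using all observations so far, choose $y_n\in K_n$ and $\lambda_n\in[0,\lambda]$, and put
$$x_{n+1}=\omega_n-\lambda_nF(y_n).$$

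On the class $\mathcal P(\gamma,L)$ the method also observes $f$ on $K_n$. There, saying that two instances agree on a set includes their function values.

*Remark 1:* Algorithm 1 has reach $\lambda_1$, whatever deterministic rule is used for $a_n$. Inertial proximal point methods with step sizes at most $\lambda$ correspond to $y_n=x_{n+1}$. Reach $0$ means that $x_{n+1}=\omega_n$, so it covers all methods whose iterates are their evaluation points. Some link between iterates and evaluation points is necessary, since an R-linear sequence becomes Q-linear when a slightly slower geometric sequence is added to it.

We use two facts repeatedly. First, if $F'$ agrees with $F$ on $K_1,\dots,K_n$, then the two runs have the same $\omega_1,\dots,\omega_{n+1}$ and $x_2,\dots,x_{n+1}$. Second, if $\lambda L\le1/4$, then the radius of $K_n$ and the distance $\|x_{n+1}-\omega_n\|$ are at most $\frac12\|\omega_n-x^*\|$. In that case $x_n\to x^*$ if and only if $\omega_n\to x^*$, and $x^*\in K_n$ only if $\omega_n=x^*$.

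*Definition 3.1:* Let $0\le\gamma<1<L$, let $\mathcal C$ be $\mathcal M(\gamma,L)$ or $\mathcal P(\gamma,L)$, and fix a method of reach $\lambda\le1/(4L)$.

(1) A *position* is a triple $(F,B(c,R),N)$ with $R>0$, where $F$ is an instance from $\mathcal C$, $F(x)=x-c$ on $B(c,R)$, and the balls $K_1,\dots,K_N$ of the run on $F$ miss $B(c,R)$.

(2) The position is *regular* if there is a first index $n_0$ with $\|\omega_{n_0}-c\|\le R/10$, and $\omega_{n_0}\ne c$.

(3) A *modification* is an instance $F'$ from $\mathcal C$ that agrees with $F$ outside $B(c,R)$ and equals $x-z$ near an interior point $z$ of this ball.

(4) A modification is a *$\sigma$-trap* if, for some $i>\max\{N,1\}$, its run satisfies $\omega_k\ne z$ for all $k\le i$ and
$$\|x_{i+1}-z\|>\sigma\|x_i-z\|.\tag{2}$$

*Lemma 3.1:* Suppose that the method converges on every instance from $\mathcal C$ and that every regular position has a $\sigma$-trap. Then, on some instance from $\mathcal C$, we have $\|x_{n+1}-x^*\|>\sigma\|x_n-x^*\|$ for infinitely many $n$.

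*Proof:* We first show that every position has a $\sigma$-trap. By convergence $n_0$ exists, and $n_0>N$. Suppose that $\omega_{n_0}=c$. Choose $0<\varepsilon<R/20$ such that $B(c,2\varepsilon)$ misses $K_k$ for all $k<n_0$. Let $\chi$ be smooth, equal to $1$ on $B(c,\varepsilon)$ and to $0$ outside $B(c,2\varepsilon)$. Put
$$\tilde F(x)=F(x)-\nabla\big(\chi(x)\langle v,x-c\rangle\big).$$
On $B(c,R)$ its Jacobian is $I+O(\|v\|)$. By Lemma 2.3, $\tilde F$ is an instance from $\mathcal C$ for small $v$ with $0<\|v\|\le\varepsilon/20$. The points $\omega_1,\dots,\omega_{n_0}$ are unchanged, so $(\tilde F,B(c+v,\varepsilon/2),N)$ is a regular position. A trap for it is a trap for the original position.

Given a trap $F'$ with $z$ and $i$ as above, choose a ball $B'\subset B(c,R)$ with center $z$ and radius at most $R/2$. Take it so small that $F'(x)=x-z$ on $B'$, that $B'$ misses $K_1,\dots,K_i$, and that (2) holds with $z$ replaced by any point of $B'$. Then $(F',B',i)$ is a position.

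Starting from $(I,B(0,1),0)$, we obtain positions $(F_j,B_j,N_j)$ with $N_j\to\infty$. The balls $B_j=B(c_j,R_j)$ are nested and shrink to a point $x^*$. For $k\ge j$ we have $F_k=F_j$ outside $B_j$ and $\|F_k\|\le2LR_j$ on $B_j$. Thus $F_j$ converges uniformly to an operator $F$. In the class $\mathcal P$ the potentials converge uniformly as well, since $f_k=f_j$ outside $B_j$.

The limit satisfies the same Lipschitz and monotonicity bounds, and $F(x^*)=\lim(x^*-c_j)=0$. It has no other zero, because $F=F_j$ outside $B_j$. For the same reason, the runs on $F$ and $F_j$ agree up to $x_{N_j+1}$. Since $x^*\in B_j$, the required inequality holds at $n=N_j$ for every position after the first. ■

We now construct the operators used as traps. For $p\ne0$, let
$$D(p)=\{u:\ \|u\|^2-\|p\|^2\ge\|p\|\,\|u-p\|\}.$$
This closed set contains $p$ and every $u$ with $\|u\|\ge2\|p\|$.

*Lemma 3.2:* Let $0<\eta\le1/35$, and let $D$ and $z$ be given in one of the following ways:

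(1) $D=\{u:\|u\|\ge r\}$ and $\|z\|\le3r/4$, where $r>0$;

(2) $D=D(p)$ and $z=(1-\eta)p+\frac12\|p\|e$, where $e\perp p$ is a unit vector.

Then $z\notin D$, and there is $\Phi\in\mathcal M(\eta,15)$ with $\Phi(u)=u$ on $D$ and $\Phi(x)=x-z$ near $z$.

*Proof:* For $u\in D$ write $v=u-z$. We first find a skew-symmetric matrix $S$ with $\|S\|\le2$ such that
$$\langle u,v\rangle\ge\eta\|v\|^2+\tfrac1{14}\|u-Sv\|^2,\quad\forall u\in D.\tag{3}$$

In case (1), clearly $z\notin D$. Take $S=0$. The left side of (3) is at least $\|u\|^2/4$, and the right side is at most $(\frac{49}{16}\eta+\frac1{14})\|u\|^2<\|u\|^2/4$.

In case (2), we may assume $\|p\|=1$ by homogeneity. Take $Sx=2\langle x,p\rangle e-2\langle x,e\rangle p$ and put $q=u-p$. Then
$$v=q+\eta p-\tfrac12e,\qquad u-Sv=(I-S)q-2\eta e.$$
Since $\|I-S\|=\sqrt5$, we get
$$\|v\|^2\le2\|q\|^2+\tfrac12+2\eta^2,\qquad\|u-Sv\|^2\le6\|q\|^2+24\eta^2.$$
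The condition $u\in D(p)$ reads $2\langle q,p\rangle\ge\|q\|-\|q\|^2$. Hence
$$\langle u,v\rangle=\|q\|^2+(1+\eta)\langle q,p\rangle-\tfrac12\langle q,e\rangle+\eta\ge\tfrac{1-\eta}2\|q\|^2+\eta.$$
In particular $v\ne0$, so $z\notin D$. Now (3) follows from $\frac{1-\eta}2\ge2\eta+\frac37$ and $\frac\eta2\ge2\eta^3+\frac{12}7\eta^2$.

In both cases let $A=7I+S$. For small $\varepsilon>0$ define
$$T(u)=A(u-z)-u\ \text{ on }D,\qquad T(x)=(A-I)(x-z)\ \text{ on }B(z,\varepsilon).$$
On each of the two sets, $T$ is Lipschitz with constant $\|6I+S\|\le\sqrt{40}<7-\eta$. By (3) and $\langle Sv,v\rangle=0$,
$$\|T(u)\|^2=49\|v\|^2-14\langle u,v\rangle+\|u-Sv\|^2\le(49-14\eta)\|v\|^2.$$
We have $\sqrt{49-14\eta}<7-\eta$ and $\|v\|\ge\operatorname{dist}(z,D)>0$. Therefore, if $\varepsilon$ is small enough, all $u\in D$ and $x\in B(z,\varepsilon)$ satisfy
$$\|T(u)-T(x)\|\le\sqrt{49-14\eta}\,\|v\|+7\varepsilon\le(7-\eta)\|u-x\|.$$
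Extend $T$ by Lemma 2.1 and put $\Phi(x)=A(x-z)-T(x)$. This operator has the required values. It is $\eta$-strongly monotone, and its Lipschitz constant is at most $\sqrt{53}+7<15$. ■

The next lemma is the main step. Either the past iterates have already moved away from a possible solution, or they leave room for a solution on both sides of the current iterate.

*Lemma 3.3:* Assume Condition 2. Let $0<\eta\le1/35$, $0\le\gamma\le\eta$, $\lambda\le\eta/25$ and $\mathcal C=\mathcal M(\gamma,15)$. Take a position, in coordinates with $c=0$, and an index $n$ such that
$$0<\|\omega_n\|\le R/10,\qquad\|\omega_k\|\ge\|\omega_n\|\quad(k\le n).$$
Then $n>N$ and $P:=x_{n+1}\ne0$. Moreover, at least one of the following holds.

(1) The position has a $1$-trap.

(2) There is a modification whose run has the same $P$ and the same $\omega_1,\dots,\omega_{n+1}$, none of which is its zero $z$. It satisfies $\|P-z\|\ge0.496\|P\|$ and, with $h=x_{n+2}-P$,
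$$\|x_{n+2}-z\|^2-\|P-z\|^2\ge\|h\|^2-2(\eta+15\lambda)\|P\|\|h\|-48\lambda^2\|P\|^2.\tag{4}$$

*Proof:* Note that $\lambda\le1/875$, and put $\tau=7\lambda$. Call $k\le n$ *near* if $\|\omega_k\|\le4\|\omega_n\|$. For such $k$ we have $K_k=B(\omega_k,\lambda\|\omega_k\|)\subset B(0,R)$. Hence $k>N$ and $\|x_{k+1}-\omega_k\|\le(\lambda+\lambda^2)\|\omega_k\|$. It follows that
$$\|u-x_{k+1}\|\le\frac{2\lambda+\lambda^2}{1-\lambda-\lambda^2}\|x_{k+1}\|\le\frac\tau3\|x_{k+1}\|,\quad\forall u\in K_k.\tag{5}$$
The index $n$ is near, so $n>N$ and $P\ne0$. Take $\|P\|$ as the unit of length. Then $\|\omega_n\|\ge0.99$ and $R>2$.

Every $K_k$ has radius at most $15\lambda\|\omega_k\|\le0.02\|\omega_k\|$. Thus, for $k\le n$, the ball $K_k$ lies in $\{\|u\|\ge0.9\}$, and it lies in $\{\|u\|\ge2\}$ if $k$ is not near.

*Case 1: $X=x_{k+1}\notin D(P)$ for some near $k$.* Then $X\neq P$, so $k<n$. Put $z=(X-P)/(2\|X-P\|)$. We obtain
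$$\|X-z\|^2-\|P-z\|^2=\|X\|^2-1-\|X-P\|<0.$$
Hence $\|x_{i+1}-z\|>\|x_i-z\|$ for some $i$ with $k+1\le i\le n$. Apply Lemma 3.2(1) with $r=0.9$, and replace $F$ by $\Phi$ on $B(0,R)$ using Lemma 2.3. Nothing changes on $K_1,\dots,K_n$, so this modification is a $1$-trap.

*Case 2: $x_{k+1}\in D(P)$ for all near $k$.* Put $p=(1-\tau)P$. Let $k$ be near, let $s=\|x_{k+1}\|\ge1$, and suppose that $\|u-x_{k+1}\|\le\tau s/3$. Then
$$\|u\|^2\ge(1-\tfrac23\tau)s^2,\qquad\|u-p\|\le\tfrac13\tau s+(s^2-1)+\tau,$$
and consequently
$$\|u\|^2-\|p\|^2-\|p\|\|u-p\|\ge\tfrac13\tau s^2-\tfrac13(1-\tau)\tau s\ge0.$$
Together with (5), this shows that $D(p)$ contains $P$ and all of $K_1,\dots,K_n$.

By Condition 2, there is a unit vector $e\perp P$ with $\langle\omega_{n+1},e\rangle\le0$. Apply Lemma 3.2(2), and let $F'$ be the modification given by Lemma 2.3. It agrees with $F$ on $K_1,\dots,K_n$, so $P$ and $\omega_1,\dots,\omega_{n+1}$ are unchanged. None of these points is $z$, since $z\notin D(p)$ and $\langle z,e\rangle>0$. Also $F'(P)=P$ and
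$$P-z=tP-be,\qquad0\le t\le\eta+7\lambda,\qquad0.496\le b\le0.5.$$

Let $y=y_{n+1}$ in the run on $F'$. Since $\|F'(y)\|\ge(1-15\lambda)\|F'(\omega_{n+1})\|$, we have
$$\|y-x_{n+2}\|\le3\lambda\|F'(y)\|\le3\lambda(1+15\|y-P\|).$$
As $45\lambda\le1/16$, the triangle inequality gives $15\|y-P\|\le16(\|h\|+3\lambda)$. Therefore
$$\langle h,e\rangle=\langle\omega_{n+1},e\rangle-\lambda_{n+1}\langle F'(y)-F'(P),e\rangle\le16\lambda(\|h\|+3\lambda).$$
The left side of (4) equals $\|h\|^2+2t\langle h,P\rangle-2b\langle h,e\rangle$, and (4) follows. ■

We can now prove the lower bound.

*Theorem 3.1:* Assume Conditions 1 and 2. Let $\gamma>0$ and
$$\theta:=\max\{15\gamma/L,\ 5\sqrt{\lambda\gamma}\}\le1/35.$$
For every method of reach $\lambda$ there is $F\in\mathcal M(\gamma,L)$ on which
$$Q^2\ge1-11\theta^2.$$

*Proof:* Put $\mu=\gamma/\theta$. If $G\in\mathcal M(\theta,15)$, then $\mu G\in\mathcal M(\gamma,L)$. Running the method on $\mu G$ defines a method for $G$ of reach $\lambda\mu\le\theta/25$. So it suffices to treat the class $\mathcal M(\theta,15)$ and reach at most $\theta/25$.

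If the method fails to converge on some member, then $Q\ge1$ there. Otherwise take a regular position, and apply Lemma 3.3 with $\eta=\theta$ and $n=n_0$. In alternative (2), minimizing over $\|h\|$ shows that the right side of (4) is at least
$$-\big(1.6^2+\tfrac{48}{625}\big)\theta^2\|P\|^2>-11\theta^2\|P-z\|^2.$$
Thus both alternatives give a $\sqrt{1-11\theta^2}$-trap, and Lemma 3.1 applies. ■

Let $Q_*$ be the infimum, over all methods of reach $\lambda$, of the supremum of $Q$ over $\mathcal M(\gamma,L)$.

*Corollary 3.1:* Assume Conditions 1 and 2. If $0<\gamma\le L$ and $0\le\lambda\le1/\gamma$, then
$$\tfrac34\max\{\gamma^2/L^2,\lambda\gamma\}\le1-Q_*^2\le3\cdot10^5\max\{\gamma^2/L^2,\lambda\gamma\}.\tag{6}$$
The left inequality is achieved without memory. If $\lambda\le1/(2L)$, the same statements hold for the class of $\gamma$-strongly pseudomonotone, $L$-Lipschitz operators with a zero.

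*Proof:* We have $1-Q_*^2\le(35\theta)^2$, by Theorem 3.1 if $\theta\le1/35$ and trivially otherwise. This gives the right inequality for both classes.

The left inequality comes from the classical estimates [1]–[4]. In both classes, $\langle F(x),x-x^*\rangle\ge\gamma\|x-x^*\|^2$. Hence the choice $\lambda_n=0$, $\omega_{n+1}=\omega_n-\gamma L^{-2}F(\omega_n)$ gives $Q^2\le1-\gamma^2/L^2$.

For monotone $F$, the point $y_n=(I+\lambda F)^{-1}\omega_n$ lies in $K_n$. With $\omega_n=x_n$ and $\lambda_n=\lambda$, it gives $Q^2\le(1+\lambda\gamma)^{-2}\le1-\frac34\lambda\gamma$.

If $\lambda\le1/(2L)$, the extragradient method satisfies, in both classes,
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|x_n-x^*\|^2-\tfrac34\|x_n-y_n\|^2-2\lambda\gamma\|y_n-x^*\|^2\\&\le(1-\tfrac67\lambda\gamma)\|x_n-x^*\|^2.\quad■\end{aligned}$$

*Remark 2:* In particular, when $\lambda_1<1/L$, no deterministic replacement of Step 1 of Algorithm 1 guarantees a Q-factor better than $1-O(\gamma/L)$. If $F$ is evaluated only at the iterates, the limit is $1-O(\gamma^2/L^2)$. Since $\lambda=9\gamma/L^2$ gives the same $\theta$ as $\lambda=0$, knowing derivatives of $F$ at the iterates does not change the latter bound.

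On solvable monotone Lipschitz problems, the extragradient method with a fixed step size below $1/L$ converges and never increases the distance to a solution. Memory cannot replace its second evaluation in this respect.

*Theorem 3.2:* Assume Conditions 1 and 2, and let $L>0$. If a method of reach $0$ converges on every member of $\mathcal M(0,L)$, then on some member
$$\|x_{n+1}-x^*\|>\|x_n-x^*\|\quad\text{for infinitely many }n.$$

*Proof:* By scaling we may take $L=15$. Consider a regular position with $c=0$. Since $\omega_k\to0\ne\omega_{n_0}$, there is a first $n\ge n_0$ with $\omega_{n+1}\ne\omega_n$. Apply Lemma 3.3 at this index, with $\eta\in(0,1/35]$ so small that $2\eta\|\omega_n\|<\|\omega_{n+1}-\omega_n\|$.

In alternative (2) we have $P=\omega_n$ and $h=\omega_{n+1}-\omega_n$, so the right side of (4) is positive. Both alternatives therefore give a $1$-trap, and Lemma 3.1 applies. ■

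We turn to gradient operators. Rotations are no longer available, so the second trap is placed far ahead of the iterate. We subtract a quadratic before extending, as in [24].

*Lemma 3.4:* Let $0<\eta\le10^{-3}$ and $Z=1/(8\eta)$. Let $D$ and $z$ be given in one of the following ways:

(1) $D=\{u:\|u\|\ge1\}$ and $\|z\|\le1-10\eta$;

(2) $D=\{u:\langle u,P\rangle\ge\frac12\}\cup\{u:\|u\|\ge4Z\}$ and $z=-ZP$, where $\|P\|=1$.

Then there is $\phi\in\mathcal P(\eta,1/\eta)$ with $\phi(u)=\frac12\|u\|^2$ and $\nabla\phi(u)=u$ on $D$, and with $\nabla\phi(x)=x-z$ near $z$.

*Proof:* In both cases $z\notin D$. For $u\in D$ write $v=u-z$. We first find a number $\beta$ such that, for all $u\in D$,
$$\min\big\{\tfrac12\|u\|^2-\beta,\ \beta+\tfrac12\|u\|^2-\langle u,z\rangle\big\}\ge\eta(\|u\|^2+\|v\|^2).\tag{7}$$

In case (1), take $\beta=\frac12-5\eta$. The right side is at most $5\eta\|u\|^2$. So (7) follows from $\beta(\|u\|^2-1)\ge0$ and $\beta(1+\|u\|^2)\ge2\beta\|u\|\ge\langle u,z\rangle$.

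In case (2), take $\beta=-2\eta Z^2$. The right side is at most $3\eta\|u\|^2+2\eta Z^2$, so it suffices that
$$(\tfrac12-3\eta)\|u\|^2+Z\langle u,P\rangle\ge4\eta Z^2=Z/2.$$
This is clear if $\langle u,P\rangle\ge\frac12$. If $\|u\|\ge4Z$, the left side is at least $(\frac14-3\eta)\|u\|^2\ge Z^2$.

Now put $M=1/\eta-\eta$ and define
$$g(u)=\tfrac12\|u\|^2-\tfrac\eta2\|v\|^2,\quad G(u)=u-\eta v\quad\text{on }D,$$
$$g(x)=\beta+\tfrac{1-\eta}2\|x-z\|^2,\quad G(x)=(1-\eta)(x-z)\quad\text{on }B(z,\varepsilon).$$
Within each set, the data come from a quadratic with Hessian $(1-\eta)I$, so $\Delta\ge0$ there. For $u\in D$,
$$\frac{\|G(u)\|^2}{2M}\le\frac{\frac32\|u\|^2+3\eta^2\|v\|^2}{2M}\le\eta\|u\|^2+\frac\eta4\|v\|^2.$$
By (7), both $\Delta(u,z)$ and $\Delta(z,u)$ are therefore at least $\eta\|v\|^2/4$.

Replacing the argument $z$ by $x\in B(z,\varepsilon)$ changes these two quantities by $O(\varepsilon(1+\|v\|))$, uniformly in $u$. Since $\|v\|\ge\operatorname{dist}(z,D)>0$, they stay nonnegative for small $\varepsilon$. Extend $g$ by Lemma 2.2 and put $\phi(x)=g(x)+\frac\eta2\|x-z\|^2$. ■

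*Theorem 3.3:* Assume Condition 1, and let $m\ge1$, $\gamma>0$ and $L/\gamma\ge10^6$. For every method of reach $0$ that observes function values and gradients, there is $f\in\mathcal P(\gamma,L)$ on which
$$Q\ge1-160\,\gamma/L.$$

*Proof:* Put $\eta=\sqrt{\gamma/L}$. After division by $\sqrt{\gamma L}$, the class is $\mathcal P(\eta,1/\eta)$. We may assume that the method converges on all of it. Take a regular position with $c=0$, and write $r_k=\|\omega_k\|$. On $B(0,R)$ the function equals $\frac12\|x\|^2$ plus a constant, which we add to $\phi$ when using Lemma 2.3.

Call $k\ge n_0$ *good* if $\|\omega_{k+1}-z\|\le\|\omega_k-z\|$ whenever $\|z\|\le(1-10\eta)r_k$. Let $k$ be good with $r_k>0$, and put $h=\omega_{k+1}-\omega_k$. Taking $z$ of maximal length opposite to $h$ gives
$$\|h\|^2+2\langle h,\omega_k\rangle+2(1-10\eta)r_k\|h\|\le0.$$
It follows that
$$\|h\|\le20\eta r_k,\quad-\langle h,\omega_k\rangle\ge(1-10\eta)r_k\|h\|,\quad r_k-r_{k+1}\ge(1-10\eta)\|h\|.\tag{8}$$
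In particular, $0<r_{k+1}\le r_k$.

Suppose that some $k\ge n_0$ is not good, and take the first one. Then $r_j\ge r_k>0$ for all $j\le k$. Apply Lemma 3.4(1), with unit of length $r_k$, to a point $z$ that violates goodness. The resulting modification keeps the observations at $\omega_1,\dots,\omega_k$, and hence keeps $\omega_{k+1}$. It is a $1$-trap with $i=k+1$.

Suppose now that every $k\ge n_0$ is good. By (8), the component of $h$ orthogonal to $\omega_k$ has length at most $\sqrt{20\eta}\,\|h\|$. So the angle between $\omega_k$ and $\omega_{k+1}$ is at most
$$\frac{\sqrt{20\eta}\,\|h\|}{(1-20\eta)r_k}\le5\sqrt\eta\,\frac{r_k-r_{k+1}}{r_k}\le5\sqrt\eta\,\ln\frac{r_k}{r_{k+1}}.\tag{9}$$
By convergence, there is $n>n_0$ with $4Zr_n<r_{n_0}$. Take $r_n$ as the unit of length and put $P=\omega_n$. If $k\le n$ and $r_k<4Z$, then $k>n_0$ and $r_k\ge1$. Summing (9), the angle between $\omega_k$ and $P$ is at most
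$$5\sqrt\eta\,\ln\frac1{2\eta}<\frac\pi3.$$
Thus $\omega_1,\dots,\omega_n$ all lie in the set $D$ of Lemma 3.4(2). Since $4Z<R$, that lemma gives a modification which keeps $\omega_1,\dots,\omega_{n+1}$. By (8),
$$\|\omega_{n+1}-z\|\ge Z+1-20\eta>(1-160\eta^2)\|\omega_n-z\|.$$
In both cases there is a $(1-160\eta^2)$-trap, and Lemma 3.1 applies. ■

The gradient method with step size $2/(L+\gamma)$ has $Q\le1-2\gamma/(L+\gamma)$ on $\mathcal P(\gamma,L)$ [9]. Hence the order in Theorem 3.3 is sharp.

## IV. A counterexample

We now show that, under constraints, the inertial term of Algorithm 1 can destroy Q-linear convergence even when $\gamma=L$.

**Example 1** Let $F(x)=x$ on $R^2$ and $\varepsilon_k=2^{-k^2}$. Define a continuous function $\varphi$ on $[-\varepsilon_2,\varepsilon_4]$ by $\varphi(0)=0$ and, for $j\ge1$,
$$(-1)^j\varphi'(t)=\begin{cases}\varepsilon_{2j-1},&\varepsilon_{2j+3}<(-1)^jt<\varepsilon_{2j},\\ \varepsilon_{2j+1},&\varepsilon_{2j+4}<(-1)^jt<\varepsilon_{2j+3}.\end{cases}$$
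The derivative is nondecreasing, so $\varphi$ is convex, and $0\le\varphi(t)\le|t|$. Let
$$C=\{(t,s):\ -\varepsilon_2\le t\le\varepsilon_4,\ 1+\varphi(t)\le s\le2\}.$$
Here $\gamma=L=1$, and the unique solution of (1) is $x^*=(0,1)$.

*Theorem 4.1:* In Example 1, for all $a>0$ and $\rho,\delta,\lambda_1\in(0,1)$, there is a starting point $x_0=x_1\in C$ for which Algorithm 1 never stops, $x_n\to x^*$, and
$$\limsup_{n\to\infty}\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}=\infty.$$

*Proof:* Put
$$t_{2j}=(-1)^j\varepsilon_{2j},\qquad t_{2j+1}=(-1)^j\varepsilon_{2j+3},\qquad v_k=(t_k,1+\varphi(t_k)).$$
Then $|t_k|\le\|v_k-x^*\|\le2|t_k|\le2\varepsilon_k$. For $j\ge2$ and $k\in\{2j,2j+1\}$, the definition of $\varphi$ gives
$$\partial\varphi(t_{k+1})=\operatorname{sgn}(t_{k+1})\,[\varepsilon_{2j+1},\varepsilon_{2j-1}].\tag{10}$$

Take $x_0=x_1=v_{2J}$ with $J$ large. We prove by induction that $x_n=v_k$, where $k=2J+n-1$. Assume this up to $n$, and let $j=\lfloor k/2\rfloor$. Below, $o(1)$ tends to zero as $J\to\infty$, uniformly in $n$.

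The step size is reduced only when $\lambda_n>\rho$, so $\min\{\lambda_1,\rho\delta\}\le\lambda_n\le\lambda_1<1$. Also $n\|x_n-x_{n-1}\|\le4k\varepsilon_{k-1}=o(1)$, so $a_n=a$. Hence $\omega_n=(w,1+o(1))$, where $w=t_k$ if $n=1$ and $w=(1+a)t_k-at_{k-1}$ otherwise. In every case,
$$w=\operatorname{sgn}(t_{k+1})(b+o(1))\varepsilon_{2j}\ \text{ with }b\in\{1,a,1+a\},\qquad t_{k+1}=o(1)\,\varepsilon_{2j}.$$

Consider the two vectors
$$(1-\lambda_n)\omega_n-v_{k+1},\qquad(\omega_n-\lambda_nv_{k+1})-v_{k+1}.$$
Each has second coordinate $-\lambda_n+o(1)$. Each has a first coordinate with the sign of $t_{k+1}$, whose absolute value lies between two fixed positive multiples of $\varepsilon_{2j}$. Since $\varepsilon_{i+1}/\varepsilon_i\to0$, (10) shows that, for large $J$, each is a positive multiple of some $(g,-1)$ with $g\in\partial\varphi(t_{k+1})$.

Both vectors are therefore normal to $C$ at $v_{k+1}$. The first gives $y_n=v_{k+1}\ne\omega_n$, and the second then gives $x_{n+1}=v_{k+1}$. This completes the induction. Finally, $v_k\to x^*$ and
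$$\frac{\|v_{2j+2}-x^*\|}{\|v_{2j+1}-x^*\|}\ge\frac{\varepsilon_{2j+2}}{2\varepsilon_{2j+3}}\to\infty.\quad■$$

Example 1 satisfies all the hypotheses of [10, Theorem 3.2]. The proof there bounds $\|x_{n+1}-x^*\|$ by $\sigma\|\omega_n-x^*\|$, and its inequality (27) then replaces $\omega_n$ by $x_n$. This step fails, because $\|\omega_n-x_n\|\to0$ does not make $\|\omega_n-x_n\|$ small relative to $\|x_n-x^*\|$.

## V. Conclusions

For deterministic methods of reach $\lambda\le1/\gamma$ on unconstrained strongly monotone Lipschitz problems with $m\ge2$, the best Euclidean Q-factor has $1-Q^2$ of order $\max\{\gamma^2/L^2,\lambda\gamma\}$. Inertia does not improve this order, and under constraints it can make the Q-factor infinite. The lower bounds exhibit infinitely many slow steps, so they are compatible with the known gains in R-linear rates. We have not determined the sharp constants in (6), and we have not treated randomized methods.
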